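# Optimal enrichment of block Gauss quadrature on a continuous spectrum: accuracy versus acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the block Gauss approximation of $B^T(A+sI)^{-1}B$, $s\ge s_0$, can be accelerated by adding $p'$ freely chosen columns to the $p$ columns of $B$. We assume that $0\le A\le I$ and that $B$ has an absolutely continuous spectral measure in the Szegő class. We count block Lanczos steps in exact arithmetic as the tolerance $\varepsilon$ tends to zero.

The answer is governed by the accuracy of the added columns. Suppose that the tolerance must be met under all perturbations of these columns of relative size $\varepsilon^K$, and put $r=p'/p$ and $\kappa=1+1/s_0$. When $K$ is large and $e^{\pi\sqrt{rK}}\ll\sqrt\kappa$, the best acceleration factor is asymptotic to $\frac{e\pi}{16}\sqrt{r/K}\,e^{\pi\sqrt{rK}}$. For large $\kappa$, the gain saturates to leading order at $e^{\pi\sqrt{rK}}=2\sqrt\kappa$, where the number of steps has fallen from order $\sqrt\kappa\log(1/\varepsilon)$ to order $\log\kappa\log(1/\varepsilon)$. We prove asymptotically matching bounds across this transition.

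## 1 Introduction

### 1.1 Problem statement

Let $A$ be a self-adjoint operator on a real Hilbert space with $0\le A\le I$, and let $B=[b_1,\dots,b_p]$ have orthonormal columns. The transfer function
$$\mathcal F(s)=B^T(A+sI)^{-1}B=\int_0^1\frac{d\mu(\lambda)}{\lambda+s}$$
is to be approximated for all $s\ge s_0$, where $0<s_0\le1$. We model a continuous spectrum by the Szegő condition
$$d\mu=w(\lambda)\,d\lambda,\qquad \int_0^1\log\det w\,d\omega>-\infty,\qquad d\omega=\frac{d\lambda}{\pi\sqrt{\lambda(1-\lambda)}}.\tag{S}$$
It holds, for example, for a point source and the normalized lattice Laplacian in any dimension.

Zimmerling, Druskin and Simoncini [1] enclose $\mathcal F$ between block Gauss and Gauss–Radau rules. In their Appendix B they add random columns $R$ to $B$, run block Lanczos on $\mathcal K_m(A,[B,R])$, and keep the leading $p\times p$ block $\mathcal F^R_m$ of the Gauss rule. They observe fewer steps, and argue that on a continuous spectrum the added vectors leave the linear rate unchanged.

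We ask what the *best* $R$ can achieve. Some choices do change the rate, as the identity $\mathcal K_m(A,[B,A^{1/2}B])=\mathcal K_{2m}(A^{1/2},B)$ suggests. Such gains rest on cancellation, so the accuracy of $R$ has to be part of the question. Let $m(\varepsilon,\delta)$ be the least $m\ge1$ for which there is an $R$ with $p'\ge1$ columns and $\|R\|\le1$ such that
$$\sup_{s\ge s_0}\|\mathcal F(s)-\mathcal F_m^{R+\Delta}(s)\|\le\varepsilon\qquad\text{whenever }\|\Delta\|\le\delta .$$
The block $R$ may depend on all the data, but not on $s$. The cost of forming it is not counted, and the Lanczos process itself is exact.

Our main result, Theorem 1, determines $m(\varepsilon,\varepsilon^K)$ under (S) as $\varepsilon\to0$, with a relative error that vanishes when $K$ and $\kappa=1+1/s_0$ are both large. We also show that at any fixed $\delta>0$ no enrichment improves the rate, in agreement with [1]. In contrast, for large $\kappa$ one fixed, exactly known enrichment raises the rate from order $\kappa^{-1/2}$ to order $1/\log\kappa$.

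For matrices, the benefit of additional columns is usually explained by deflation, starting with O'Leary [2]. Bounds for Gaussian enrichment were proved in [3], and related estimates for random blocks in [4,5,6]. Removing finitely many eigenvalues, however, has no effect on a continuous spectrum. Random vectors are used for matrix functions in [7], while [8] adapts the quadrature rule to nearly continuous spectra. If the whole block $[B,R]$ satisfies (S), the rate is unchanged by matrix Szegő asymptotics [9]. Choices $R=f(A)B$ lead to Hermite–Padé approximation [10]. We know of no earlier result that optimizes over $R$ at a given accuracy.

Several ingredients are classical. The saturated rate is, to leading order, that of rational Krylov methods with Zolotarev poles [11], and lower bounds by Blaschke products go back to Fisher and Micchelli [12]. Our construction combines exponentially clustered poles, as in Newman [13], with incomplete polynomials in the sense of Lorentz [14]. A trade-off between convergence and conditioning for a different problem appears in [15].

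Section 2 collects the error formulas and the potential theory. Sections 3 and 4 prove the lower and upper bounds, which are combined in Section 5. Section 6 gives two analytic examples.

### 1.2 Notation

We put $r=p'/p$, $q=p+p'$ and $\varepsilon=e^{-2\ell}$, and read $\varepsilon^\infty$ as $0$. The matrix $E_1$ consists of the first $p$ columns of $I_q$. The number of steps needed without enrichment is $m_0(\varepsilon)$, so $m(\varepsilon,\delta)\le m_0(\varepsilon)$.

Constants $C,C_1,C_2$ depend at most on $r$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$ with $w,s_0,p,p',K$ fixed, and are uniform in $R$ and $s$.

## 2 Enriched block Gauss quadrature and Green functions

The Gauss rule is a Galerkin approximation, so for $\xi\in\mathbb R^p$
$$\xi^T(\mathcal F-\mathcal F_m^R)(s)\,\xi=\min_{X\in\mathcal K_m(A,[B,R])}\|(A+sI)^{-1}B\xi-X\|_{A+sI}^2.\tag{1}$$
This also defines the rule when deflation occurs. For a positive $q\times q$ matrix measure $M$ on $[0,1]$ and $\zeta\in\mathbb R^q$, let
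$$e_M(s,\zeta)=\min\Big\{\int\frac{f^T\,dM\,f}{\lambda+s}:\ f\in\mathbb R^q[\lambda],\ \deg f\le m,\ f(-s)=\zeta\Big\}.\tag{2}$$
If $M$ is the spectral measure of $[B,R]$, then (1) equals $e_M(s,E_1\xi)$, with $f$ the residual polynomial.

For $0\le x<1$, the function $Y_x(z)=\sqrt{(z-x)/(z-1)}$ maps $\Omega_x=\overline{\mathbb C}\setminus[x,1]$ onto the right half-plane. The Green function of $\Omega_x$ is therefore
$$G_x(z,z')=\log\left|\frac{Y_x(z)+\overline{Y_x(z')}}{Y_x(z)-Y_x(z')}\right|,$$
which we extend by zero to $[x,1]$. We write $G=G_0$ and
$$y=Y_0(-s)=\sqrt{\frac s{1+s}},\qquad h(y)=\log\frac{1+y}{1-y},\qquad g(s)=G(-s,\infty)=h(y).$$
Let $\mathsf T_m$ be the Chebyshev polynomial. Taking $f=\zeta\,\mathsf T_m(1-2\lambda)/\mathsf T_m(1+2s)$ in (2) gives
$$e_M(s,\zeta)\le 4s^{-1}e^{-2mg(s)}\,\zeta^TM([0,1])\zeta.\tag{3}$$
In particular, $m_0(\varepsilon)\le\ell/g(s_0)+O(1)$.

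We parametrize the shifts $s\ge s_0$ by
$$y=y_0\cosh v,\qquad v\ge0,\qquad y_0=\kappa^{-1/2}.$$
Then $G(-s,-s')=\frac{\pi^2}2[\chi(v-v')+\chi(v+v')]$, where
$$\chi(v)=\frac2{\pi^2}\log\left|\coth\frac v2\right|=\frac4{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-j|v|}}j$$
is an even probability density.

Let $\varphi\ge0$ be even and bounded, with compact support in $\{y_0\cosh v<1\}$. Let $\sigma_\varphi$ be the measure $\frac2{\pi^2}\varphi(v)\,dv$, $v\ge0$, transported to the points $-s$, and let $|\sigma_\varphi|$ be its mass. Its Green potential satisfies
$$G\sigma_\varphi(-s):=\int G(-s,z)\,d\sigma_\varphi(z)=(\chi*\varphi)(v).\tag{4}$$
This potential is continuous, vanishes on $[0,1]$, and is harmonic in $\Omega_0$ off the support of $\sigma_\varphi$. By the maximum principle, a nonnegative superharmonic function on $\Omega_0$ that dominates it on that support dominates it throughout $\Omega_0$.

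Our result is expressed through the function
$$\psi(a)=\frac{2a}{\sqrt{1-a^2}}\,e^{-h(a)/(2a)}\quad(0<a<1),\qquad\psi(1)=1.$$
Since $a\psi'(a)/\psi(a)=h(a)/(2a)\ge1$, the ratio $\psi(a)/a$ increases from $2/e$ to $1$. For $0<K\le\infty$ we define $\Lambda$ and $a\in(0,1]$ by
$$\Lambda=\min\{\pi\sqrt{rK},\ \log(2\sqrt\kappa)\},\qquad \psi(a)=\frac{e^\Lambda}{2\sqrt\kappa}=\frac{y_0e^\Lambda}2.\tag{5}$$
Below, "$\Lambda$ is large" means that $\Lambda$ exceeds a constant depending only on $r$.

## 3 A lower bound for every enrichment

### 3.1 Reduction to a scalar rational function

The next lemma associates $p'm$ points with any enrichment. The tolerance forces their Green potential to be large, while the accuracy $\delta$ bounds it from above.

**Lemma 1.** *Assume (S), and let $0\le\delta\le1$ and $m=m(\varepsilon,\delta)$. There are $z_1,\dots,z_{p'm}\in\overline{\mathbb C}$ such that*
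$$mg(s)+\frac1p\sum_iG(-s,z_i)\ge\ell-O(1),\qquad s_0\le s\le1.\tag{6}$$
*If $\delta>0$, then also, for every $0\le x<1$,*
$$\frac1p\sum_iG_x(-s_0,z_i)\le r\log\frac1\delta+rm\,[G_x(-s_0,\infty)-g(s_0)]+o(\ell).\tag{7}$$
*The remainders are uniform in $\delta$.*

*Proof.* **Step 1: an oscillating perturbation.** Let $R$ realize $m(\varepsilon,\delta)$, and let $M_0$ be the spectral measure of $[B,R]$. The blocks
$$\Delta_n=\frac{\delta}{\sqrt{p'}}\,[\cos(nA)b_1,\ \cos(2nA)b_1,\ \dots,\ \cos(p'nA)b_1]$$
have norm at most $\delta$. Every mixed spectral measure involving $b_1$ is absolutely continuous. By the Riemann–Lebesgue lemma, the spectral measures of $[B,R+\Delta_n]$ converge weakly to
$$dM=dM_0+\frac{\delta^2}{2p'}\,\mathrm{diag}(0,I_{p'})\,w_{11}\,d\lambda.\tag{8}$$
For $\delta>0$, the measure $M$ is positive definite on vector polynomials. Indeed, the last $p'$ components of a null polynomial vanish by (8), and then the first $p$ vanish by (S). Hence the minimum in (2) passes to the limit, and in particular
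$$e_M(s,E_1\xi)\le2\varepsilon\qquad(\|\xi\|=1,\ s_0\le s\le1).\tag{9}$$

If $\delta=0$, we define $M$ by (8) with a small $\delta'>0$. As $\delta'\downarrow0$, the continuous functions $e_M(s,E_1\xi)$ decrease to $e_{M_0}(s,E_1\xi)\le\varepsilon$. By compactness, (9) holds for small $\delta'$.

**Step 2: minors of the orthonormal polynomial.** Let $P$ be a $q\times q$ orthonormal polynomial of degree $m$ for $M$. Thus $\int P^TdM\,P=I$, the columns of $P$ are orthogonal to all polynomials of lower degree, and $D=\det P$ has degree $qm$.

The matrix $P(-s)$ is invertible for $s>0$. Otherwise $P\zeta=(\lambda+s)f$ for some $\zeta\ne0$, and orthogonality would give $\int(\lambda+s)f^TdM\,f=0$. Orthogonality also shows that $P(\lambda)P(-s)^{-1}\zeta$ is the minimizer in (2). Therefore
$$e_M(s,\zeta)\ge\|P(-s)^{-1}\zeta\|^2/(1+s).\tag{10}$$

Let $u(z)$ be the vector of all $p\times p$ minors of $U(z)=P(z)^{-1}E_1$, and let $P_R$ consist of the last $p'$ rows of $P$. By Jacobi's identity for the minors of an inverse, the entries of $Du$ are, up to sign, the maximal minors of $P_R$. They are polynomials of degree at most $p'm$. We claim that
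$$\begin{aligned}
&\text{(a)}\quad \log\|u(-s)\|\le-p\ell+O(1)\quad(s_0\le s\le1),\\
&\text{(b)}\quad \log\|(Du)(-s_0)\|\ge p'mg(s_0)-O(1),\\
&\text{(c)}\quad \max_{[0,1]}\log\|Du\|\le p'\log(1/\delta)+o(\ell)\quad\text{if }\delta>0,\\
&\text{(d)}\quad \int\log^+(1/\|u\|)\,d\omega=O(1).
\end{aligned}$$

Claim (a) follows from (9) and (10). For (b), note that $M([0,1])\le3I$. By (3) and (10), every singular value of $P(-s_0)$ is at least a fixed multiple of $e^{mg(s_0)}$, and $\|Du\|^2=\det(P_RP_R^T)$ on the real axis.

For (c), formula (8) gives $\int\|P_R\|_F^2\,w_{11}\,d\lambda\le2p'q/\delta^2$. Since $w_{11}>0$ almost everywhere, the Erdős–Turán regularity criterion [16, Chs. 3–4] gives
$$\max_{[0,1]}|f|\le e^{o(m)}\|f\|_{L^2(w_{11})}$$
uniformly over polynomials of degree at most $m$. As $m=O(\ell)$, (c) follows.

For (d), let $M'$ be the density of the absolutely continuous part of $M$. Its leading block is $w$, so $M'\ge M'E_1w^{-1}E_1^TM'$ almost everywhere. Thus $\Phi=w^{-1/2}E_1^TM'P$ satisfies
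$$\int\|\Phi\|_F^2\,d\lambda\le q,\qquad \Phi U=w^{1/2}.$$
The Cauchy–Binet formula gives $(\det w)^{1/2}\le\|\Phi\|^p\|u\|$. Moreover, $\int\log^+\|\Phi\|\,d\omega=O(1)$ by Hölder's inequality, because $d\omega/d\lambda\in L^{3/2}$. Together with (S), this proves (d).

**Step 3: scalarization.** For a uniformly distributed real unit vector $c$, the mean of the nonnegative quantity $\log(\|u\|/|c^Tu|)$ is finite and the same for all real $u\ne0$. We can therefore fix $c$ so that both the $\omega$-integral of this quantity and its value at $-s_0$ are $O(1)$. Put $Q=c^TDu$. Then (a)–(d) hold with $Q/D$ in place of $u$.

Let $z_i$ be the zeros of $Q$, with $\infty$ counted $p'm-\deg Q$ times. The zeros of $Q/D$ are among these points, apart from $pm$ further zeros at $\infty$. The harmonic measure of $\Omega_0$ at $-s$ is
$$\frac{\sqrt{s(1+s)}}{\lambda+s}\,d\omega\le\sqrt\kappa\,d\omega.$$
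The Poisson–Jensen formula and (d) give
$$\log|(Q/D)(-s)|\ge-O(1)-pm\,g(s)-\sum_iG(-s,z_i).$$
With (a), this is (6). The Poisson–Jensen formula for $Q$ in $\Omega_x$ gives
$$\log|Q(-s_0)|\le\max_{[0,1]}\log|Q|+p'm\,G_x(-s_0,\infty)-\sum_iG_x(-s_0,z_i).$$
With (b) and (c), this is (7). $\square$

Taking $s=s_0$ and $x=0$, and using $m(\varepsilon,\delta)\le m_0(\varepsilon)\le\ell/g(s_0)+O(1)$, we obtain a first consequence.

**Corollary 1.** *Under (S), for $0<\delta\le1$,*
$$g(s_0)\,m(\varepsilon,\delta)\ge\ell-r\log(1/\delta)-o(\ell).$$
*In particular, $m(\varepsilon,\delta)\sim m_0(\varepsilon)\sim\ell/g(s_0)$ for every fixed $\delta\in(0,1]$.*

### 3.2 Using all shifts at once

Corollary 1 says nothing when $\delta=\varepsilon^K$ with $2rK\ge1$. For larger $K$ we integrate (6) over the shifts and choose $x$ in (7) appropriately.

**Proposition 1.** *Assume (S) and let $\Lambda$ be large. Every limit point $\tau$ of $m(\varepsilon,\varepsilon^K)/\ell$ as $\varepsilon\to0$ satisfies*
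$$\tau\ge\frac{2\Lambda}{\pi^2ra}\Big(1-C\frac{\log^2\Lambda}\Lambda\Big).$$

*Proof.* Put $v_1=\Lambda-\log\Lambda$. For $0\le v\le v_1$, (5) gives $y\le y_0e^v\le(2a/\Lambda)e^{v-v_1}\le\frac12$. Hence $s\le1$ and
$$g(s)\le(6a/\Lambda)\,e^{v-v_1}.\tag{11}$$
For $\sigma=\sigma_\varphi$ supported in this range, (6) and the symmetry of $G$ give
$$\ell\,|\sigma|\le m\int g\,d\sigma+\frac1p\sum_iG\sigma(z_i)+O(1).\tag{12}$$

Suppose first that $a=1$. Take $\varphi=\mathbf 1_{[-v_1,v_1]}$. Then $G\sigma\le1$ everywhere, by (4) and the maximum principle. Now (11) and (12) give $2v_1/\pi^2\le\tau(r+C/\Lambda)$, as required.

Let $a<1$, so that $\Lambda=\pi\sqrt{rK}$, and write $h=h(a)$. Since $a\ge\psi(a)>y_0$, there is an $x\in(0,1)$ with $Y_x(-s_0)=a$. Then $G_x(-s_0,\infty)=h$. For $s\ge s_0$, the number $Y=Y_x(-s)$ satisfies $Y\ge a$ and
$$Y^2-a^2=(1-a^2)\frac{y^2-y_0^2}{1-y_0^2}\le(1-a^2)y^2.$$
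Consequently, by (5),
$$G_x(-s_0,-s)=\log\frac{(Y+a)^2}{Y^2-a^2}\ge\log\frac{4a^2}{(1-a^2)y^2}=2\Lambda+\frac ha-2\log(2\cosh v)=:\varphi_0(v).$$
The function $\varphi_0$ is even and concave on $\mathbb R$, so $\chi*\varphi_0\le\varphi_0$ by Jensen's inequality. Since $h/a\ge2$, we also have $\varphi_0(v)\ge2(\Lambda-|v|)$.

Take $\varphi=(\varphi_0-\eta)\mathbf 1_{[-v_1,v_1]}$ with $0<\eta\le1$. Then
$$0\le\varphi\le\varphi_0-\eta+2(|v|-\Lambda+1)^+ .$$
By the exponential decay of $\chi$, the convolution of the last term with $\chi$ is at most $C_1e^{v_1-\Lambda}=C_1/\Lambda$ on $[-v_1,v_1]$. Choose $\eta=C_1/\Lambda$. Then $G\sigma\le G_x(-s_0,\cdot)$ on the support of $\sigma$, and hence everywhere. Inserting (7) into (12) gives
$$|\sigma|\le\tau\int g\,d\sigma+2rK+r\tau h,\qquad\text{where }2rK=\frac{2\Lambda^2}{\pi^2}.\tag{13}$$

For $v\ge0$ we have $v\le\log(2\cosh v)\le v+e^{-2v}$. Integrating, and using (11) and $h\ge2a$, we find
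$$\frac{\pi^2}2|\sigma|\ge\Lambda^2-\log^2\Lambda+\frac{v_1h}a-C,\qquad \int g\,d\sigma\le Ch\,\frac{\log\Lambda}\Lambda .$$
The terms $\Lambda^2$ cancel in (13). Dividing by $h\ge2a$ leaves
$$\tau\Big(r+C\frac{\log\Lambda}\Lambda\Big)\ge\frac2{\pi^2a}\,(\Lambda-C\log^2\Lambda).\qquad\square$$

## 4 Enrichment by sums of snapshots

We call a vector $(A+s_kI)^{-1}b_i$ a snapshot. Each added column will be a sum of many snapshots, which the block Krylov space separates again by polynomial interpolation. Condition (S) is not needed here, so the result also applies to matrices.

**Proposition 2.** *Let $\Lambda$ be large. For all $0\le A\le I$ and all $B$ with orthonormal columns,*
$$\limsup_{\varepsilon\to0}\frac{m(\varepsilon,\varepsilon^K)}\ell\le\frac{2\Lambda}{\pi^2ra}\Big(1+\frac C\Lambda\Big).$$

*Proof.* **Step 1: the construction.** Put $v_*=\Lambda-\log\Lambda+\log(\pi^2r)$. Let $\varphi$ equal $1$ for $|v|\le v_*$, $2$ for $v_*<|v|\le v_*+1$, and $0$ otherwise. Let $\nu=\sigma_\varphi$. Then
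$$|\nu|=\frac2{\pi^2}(v_*+2)\le\frac{2\Lambda}{\pi^2},$$
and by (5) the largest shift in the support of $\nu$ satisfies $s_{\max}\le C\psi(a)^2/\Lambda^2$.

For $t>0$ we have $\chi(t+1)\le\chi(t)/e$. Hence $2\int_t^{t+1}\chi>\int_t^\infty\chi$ for $t\ge0$, and (4) gives
$$\min_{0\le v\le v_*}G\nu>1,\qquad G\nu\le2.\tag{14}$$

Let $\theta=C_2/\Lambda$, with $C_2\ge1$ to be chosen, and put $\alpha=ae^{-\theta}$. Set
$$N=pp'\lceil\ell|\nu|/p'\rceil,\qquad J=N/p'-1,\qquad d=\lceil J/\alpha\rceil,\qquad m=d+1.$$
Then $m/\ell\to\tau:=|\nu|/(r\alpha)$, which satisfies the stated bound.

Let $s_1<\dots<s_N$ be the upper ends of $N$ consecutive intervals of shifts of equal $\nu$-mass. Define
$$X_k=(A+s_kI)^{-1}b_i\quad\text{for }k\equiv i \pmod p,\qquad R_j=\frac{s_0}N\sum_{k\equiv j\ (\mathrm{mod}\ p')}X_k .$$
Clearly $\|R\|\le1$.

After division by $\ell$, the counting measure of each residue class modulo $p$ tends to $\nu$, and that of each class modulo $p'$ tends to $\nu/r$. Neighbouring nodes are at a distance of order $1/\ell$ in $v$. Thus the Riemann sums below, whose kernels have logarithmic singularities, converge uniformly once the nearest node is omitted.

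**Step 2: approximation by snapshots.** For $v\ge v_*$ we have $g(s)\ge y_0e^{v_*}\ge\pi^2ra/\Lambda$, so
$$\tau g(s)\ge2(v_*+2)/\Lambda>1.$$
By (3), these shifts are handled by $\mathcal K_m(A,B)$ alone.

Let $0\le v\le v_*$ and fix $i$. With $y_k=Y_0(-s_k)$, put
$$\mathcal B(z)=\prod_{k\equiv i\ (\mathrm{mod}\ p)}\frac{y_k-Y_0(z)}{y_k+Y_0(z)},\qquad \Theta=\tfrac12(\mathcal B+1/\mathcal B).$$
The function $\Theta$ is even in $Y_0$, hence rational in $z$. Its only poles are simple poles at these points $-s_k$, and $|\Theta|\le1$ on $[0,1]$. Define
$$\rho(\lambda)=\frac{1-\Theta(\lambda)/\Theta(-s)}{\lambda+s}=\sum_{k\equiv i\ (\mathrm{mod}\ p)}\frac{c_k}{\lambda+s_k},$$
taking $\rho=1/(\lambda+s)$ if $s$ is one of these nodes. Then
$$\max_{[0,1]}\Big|\frac1{\lambda+s}-\rho\Big|\le\frac{2|\mathcal B(-s)|}{s_0},\qquad |c_k|\,|\mathcal B'(-s_k)|\le\frac3{s_0}.\tag{15}$$
The second inequality is the maximum principle for $\rho\mathcal B$ in $\Omega_0$.

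Since $-\log|\mathcal B(z)|=\sum_kG(z,-s_k)$, (14) and (15) show that, for some $\gamma\in(0,1)$ independent of $\ell$ and $s$,
$$\Big\|(A+sI)^{-1}b_i-\sum_kc_kX_k\Big\|\le e^{-(1+\gamma)\ell+o(\ell)},\qquad |c_k|\le e^{2\ell+o(\ell)}.\tag{16}$$

**Step 3: recovering the snapshots.** Let $Z(\lambda)=P^{(2J,0)}_{d-J}(1-2\lambda)$ be the Jacobi polynomial. On $[0,1]$ it satisfies [17, Theorems 7.2 and 7.32.1]
$$\lambda^J|Z(\lambda)|\le1,\qquad |Z(\lambda)|\le Z(0)=\binom{d+J}{2J}=:\beta^{-J}.$$
Stirling's formula gives $\beta\to\psi(\alpha)^2$. The zeros of $Z$ lie in $(0,1)$, so $Z(-s)\ge Z(0)$.

Fix $k$, and let $n$ run through the other $J$ indices of its class modulo $p'$. The polynomial
$$L_k(\lambda)=\frac{Z(\lambda)}{Z(-s_k)}\prod_n\frac{\lambda+s_n}{s_n-s_k}$$
has degree $m-1$, equals $1$ at $-s_k$, and vanishes at every $-s_n$. If $R_j$ is the column containing $X_k$, it follows that
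$$\frac N{s_0}L_k(A)R_j-X_k\in\mathcal K_m(A,B).\tag{17}$$
Since $|Z(\lambda)|\le\max(\lambda,\beta)^{-J}$, we have
$$\max_{[0,1]}|L_k|\le\prod_n\frac{\beta+s_{\max}}{|s_n-s_k|}.$$

We estimate numerator and denominator separately. With $\Lambda'=\Lambda-\theta/2$ and $\Lambda$ large,
$$\psi(\alpha)^2+s_{\max}\le\psi(a)^2\big(e^{-2\theta}+C/\Lambda^2\big)\le\psi(a)^2e^{-\theta}=\tfrac14y_0^2e^{2\Lambda'}.$$
For any two shifts,
$$|s-s'|\ge|y^2-y'^2|=y_0^2\sinh|v-v'|\,\sinh(v+v')\ge\tfrac14y_0^2e^{2v}\big(1-e^{-2|v-v'|}\big)^2.$$
The logarithm of the last factor is integrable over $\mathbb R$. Also,
$$\frac{\pi^2}2\int2(\Lambda'-v)\,d\nu\le\Lambda'^2-(\Lambda'-v_*)^2+4(\Lambda'-v_*)\le\Lambda'^2+4.$$
Therefore, with an absolute constant $C$ and for $\theta\le1$,
$$\limsup_{\ell\to\infty}\frac1\ell\log\max_k\max_{[0,1]}|L_k|\le\frac2{\pi^2r}\,(\Lambda^2-C_2+C).$$
Choose $C_2=C+2\pi^2r$. Since $\Lambda^2\le\pi^2rK$, the right side is at most $2K-4$.

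Now let $\|\Delta\|\le\varepsilon^K=e^{-2K\ell}$. By (17), every $X_k$ lies within $e^{-4\ell+o(\ell)}$ of $\mathcal K_m(A,[B,R+\Delta])$. By (16) and (1), the quadrature error for $0\le v\le v_*$ is at most $e^{-2(1+\gamma)\ell+o(\ell)}$, which is below $\varepsilon$ for large $\ell$. $\square$

## 5 Two-sided bounds and the attainable acceleration

Propositions 1 and 2, together with $\log(1/\varepsilon)=2\ell$, give the main result.

**Theorem 1.** *Assume (S), let $0<K\le\infty$, and define $\Lambda$ and $a$ by (5). There are $\Lambda_0$ and $C$, depending only on $r=p'/p$, with the following property. If $\Lambda\ge\Lambda_0$, then every limit point of $m(\varepsilon,\varepsilon^K)/\log(1/\varepsilon)$ as $\varepsilon\to0$ lies between the two numbers*
$$\frac{\Lambda}{\pi^2r\,a}\left(1\pm C\,\frac{\log^2\Lambda}{\Lambda}\right).$$

The formula involves neither the density $w$ nor the block sizes other than through their ratio. Call any limit point of $m_0(\varepsilon)/m(\varepsilon,\varepsilon^K)$ an *acceleration factor*.

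**Corollary 2.** *Assume (S) and fix $r$.*

*(i) For fixed finite $K$, the acceleration factors remain bounded as $\kappa\to\infty$.*

*(ii) If $K\to\infty$ and $e^{\pi\sqrt{rK}}/\sqrt\kappa\to0$, the acceleration factors are asymptotic to*
$$\frac{e\pi}{16}\sqrt{\frac rK}\;e^{\pi\sqrt{rK}}.$$

*(iii) If $\kappa\to\infty$ and $K\ge\log^2(4\kappa)/(4\pi^2r)$, with $K=\infty$ allowed, the limit points of $m(\varepsilon,\varepsilon^K)/\log(1/\varepsilon)$ are asymptotic to $\log\kappa/(2\pi^2r)$.*

*Proof.* By Corollary 1, $m_0(\varepsilon)/\log(1/\varepsilon)$ tends to $1/(2g(s_0))$, which is asymptotic to $\sqrt\kappa/4$. In (i) we may increase $K$ until $\pi\sqrt{rK}$ is large, because $m(\varepsilon,\delta)$ is nondecreasing in $\delta$. In both (i) and (ii) we then have $a\to0$, so
$$a\sim\frac e2\,\psi(a)=\frac{e^{\Lambda+1}}{4\sqrt\kappa}.$$
In (iii) we have $a=1$ and $\Lambda=\log(2\sqrt\kappa)$. Inserting these values into Theorem 1 proves all three claims. $\square$

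**Remark 1.** The same step counts apply to the computable Gauss–Radau bound of [1]. In the absence of deflation, let $\mathbf Q_m$ and $T_m$ be the Lanczos basis and matrix of the enriched block. The Radau matrix arises from $T_{m+1}$ by setting the Schur complement of $T_m$ to zero, so
$$\tilde{\mathcal F}^R_{m+1}(s)=B^T(A\mathbf Q_mT_m^{-1}\mathbf Q_m^TA+sI)^{-1}B.$$
By the Woodbury formula, $s(\tilde{\mathcal F}^R_{m+1}-\mathcal F)$ is given by (1) with $A(A+sI)$ in place of $A+sI$ in the norm. Since $A\le I$,
$$\mathcal F-\mathcal F^R_m\le\tilde{\mathcal F}^R_{m+1}-\mathcal F^R_m\le\kappa\,(\mathcal F-\mathcal F^R_m),\qquad s\ge s_0.$$
The factor $\kappa$ is absorbed by the exponential margin in the proof of Proposition 2.

## 6 Examples

### 6.1 Low accuracy

For small $K$ and $p'=p$, Corollary 1 is exact.

**Proposition 3.** *Assume (S), $p'=p$ and $0\le K\le\frac14$. Then $m(\varepsilon,\varepsilon^K)\sim(1-2K)\,m_0(\varepsilon)$.*

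*Proof.* The lower bound is Corollary 1. For the upper bound, take a constant integer $n_0\ge1$ and put
$$m=\lceil(1-2K)\ell/g(s_0)\rceil+n_0,\qquad k=\lfloor2K\ell/g(s_0)\rfloor<m,\qquad R=\mathsf T_k(I-2A)B.$$
For $m\le j<m+k$, the identity $\mathsf T_j=2\mathsf T_{j-k}\mathsf T_k-\mathsf T_{|j-2k|}$ shows that $\mathsf T_j(I-2A)b_i$ lies within $2\varepsilon^K$ of the perturbed Krylov space. The coefficient of $\mathsf T_j(1-2\lambda)$ in the expansion of $1/(\lambda+s)$ is at most $2e^{-jg(s)}/\sqrt{s(1+s)}$. The error in the norm of (1) is therefore
$$O\big(\varepsilon^Ke^{-mg(s_0)}+e^{-(m+k)g(s_0)}\big)=O\big(e^{-\ell-n_0g(s_0)}\big),$$
with a constant independent of $n_0$. Its square is below $\varepsilon$ when $n_0$ is large. $\square$

### 6.2 An exact enrichment independent of the tolerance

**Proposition 4.** *Let $\kappa$ exceed a constant depending only on $r$. For all $0\le A\le I$ and all $B$ with orthonormal columns, there is one $R$ with $p'$ columns such that, for all large $m$,*
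$$\sup_{s\ge s_0}\|\mathcal F(s)-\mathcal F_m^R(s)\|\le\exp\Big(-\frac{2\pi^2rm}{\log4\kappa}\Big).$$

*Proof.* Take $K=\infty$ and $\nu$ as in Section 4. Choose distinct shifts $s_1,s_2,\dots$ in its support so that each residue class modulo $p$ is equidistributed with respect to $\nu/|\nu|$. With $X_k$ as before and a decreasing summable sequence $t_n>0$, put
$$R_j=\sum_{k\equiv j\ (\mathrm{mod}\ p')}t_{\lceil k/p'\rceil}X_k .$$
Lagrange polynomials of degree $m-1$ recover the first $p'm$ snapshots as in (17), with errors at most $\Gamma_m\sum_{n>m}t_n/t_m$. Here $\Gamma_m$ does not depend on the weights. By (15), we may enlarge $\Gamma_m$ so that it also bounds $\sum|c_k|$ for all $s\ge s_0$. Choose the weights so that
$$\Gamma_m^2\sum_{n>m}t_n/t_m\le e^{-m^2}\qquad\text{for every }m.$$

Put $\ell=rm/|\nu|$. Equidistribution, applied to continuous truncations of $G$, gives $-\log|\mathcal B(-s)|\ge\ell\,G\nu(-s)-o(\ell)$ uniformly for $0\le v\le v_*$. For these shifts, (14) and (15) bound the quadrature error by $e^{-2\ell}$ when $m$ is large. For $v\ge v_*$ the same bound follows from (3), as in Step 2 of Section 4. Finally, $2\ell\ge\pi^2rm/\Lambda=2\pi^2rm/\log4\kappa$. $\square$

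## 7 Conclusions

For a spectral measure in the Szegő class, the acceleration that enrichment can give block Gauss quadrature is set by the accuracy of the added columns. At fixed accuracy the linear rate does not change. If the columns carry $K$ times as many digits as the tolerance, the best acceleration grows root-exponentially in $K$, until the rational Krylov rate is reached at $K$ of order $\log^2\kappa$.

The lower bounds apply to every enrichment, however it is obtained. The matching construction requires shifted solves, so it establishes sharpness and does not by itself give a cheaper algorithm. For moderate $K$, outside the range of Proposition 3, we have determined the number of steps for large $\kappa$ only up to a constant factor.

## References

1. J. Zimmerling, V. Druskin, V. Simoncini: Monotonicity, bounds and acceleration of block Gauss and Gauss–Radau quadrature for computing $B^T\phi(A)B$. arXiv:2407.21505.
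2. D. P. O'Leary: The block conjugate gradient algorithm and related methods. Linear Algebra Appl. 29, 293–322 (1980).
3. T. Chen, C. Huber, E. Lin, H. Zaid: Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717.
4. T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, A. Rao: Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.
5. N. Shao: A structural bound for cluster robustness of randomized small-block Lanczos. arXiv:2507.10144.
6. Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030.
7. J. Kane, L. Onisk, L. Reichel, G. Rodriguez: Approximating matrix functions by block Krylov methods with randomized vectors. arXiv:2608.13714.
8. J. Zimmerling, V. Druskin: Adapting the Lanczos algorithm to matrices with almost continuous spectra. arXiv:2602.11449.
9. A. I. Aptekarev, E. M. Nikishin: The scattering problem for a discrete Sturm–Liouville operator. Math. USSR Sb. 49, 325–355 (1984).
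10. E. M. Nikishin, V. N. Sorokin: Rational Approximations and Orthogonality. AMS (1991).
11. V. Druskin, L. Knizhnerman, M. Zaslavsky: Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts. SIAM J. Sci. Comput. 31, 3760–3780 (2009).
12. S. D. Fisher, C. A. Micchelli: The $n$-width of sets of analytic functions. Duke Math. J. 47, 789–801 (1980).
13. D. J. Newman: Rational approximation to $|x|$. Michigan Math. J. 11, 11–14 (1964).
14. G. G. Lorentz: Approximation by incomplete polynomials (problems and results). In: Padé and Rational Approximation, pp. 289–302. Academic Press (1977).
15. R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars: Impossibility of fast stable approximation of analytic functions from equispaced samples. SIAM Rev. 53, 308–318 (2011).
16. H. Stahl, V. Totik: General Orthogonal Polynomials. Cambridge University Press (1992).
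17. G. Szegő: Orthogonal Polynomials, 4th edn. AMS (1975).
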